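# An $O(\log N\log m)$ Approximation for the Covering Steiner Problem on General Graphs with Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the covering Steiner problem, an edge-weighted undirected graph comes with $m$ groups of vertices, each of size at most $N$ and with a requirement of at most $K$. One seeks a cheapest tree that contains the required number of vertices from each group. Konjevod, Ravi and Srinivasan gave an $O(\log N\log(mK))$ approximation when the graph is a tree. The polylogarithmic ratios known for general graphs all have a factor that is logarithmic in the number of vertices or groups, either in addition to $\log N$ or in its place.

We obtain the ratio $O(\log N\log(mK))$ on all undirected graphs. The algorithm is randomized, and its running time is polynomial in the input length and in $N^{\log\log(mN)}$. In particular, it is a polynomial-time $O(\log N\log m)$ approximation whenever $N\le m^{O(1/\log\log m)}$. Together with a recent algorithm of Belgi and Nutov, it gives a polynomial-time $O(\log N\log\log N\log m)$ approximation on all instances. These bounds are new even for the group Steiner problem.

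## 1 Introduction

### 1.1 Problem statement

We are given an undirected graph $G$ with nonnegative rational edge costs, vertex sets $g_1,\dots,g_m$ called *groups*, and integer *requirements* $k_i\le|g_i|$. The *covering Steiner problem* asks for a cheapest tree in $G$ that has at least $k_i$ vertices in $g_i$ for every $i$. Its cost is denoted by $OPT$. We put $N=\max_i|g_i|$ and $K=\max_i k_i$. The members of the groups are the *terminals*.

### 1.2 Notation and terminology

For a vector $y$ and a set $X$, the sum of the entries of $y$ over $X$ is $y(X)$. The edges leaving a vertex set $X$ form $\partial X$. The closed ball with center $u$ and radius $r$ is $B(u,r)$. A *dyadic interval* has the form $[i2^j,(i+1)2^j)$ for integers $i,j$, so two dyadic intervals are nested or disjoint. Logarithms in asymptotic bounds are taken to be at least 1.

### 1.3 Assumptions

We consider feasible instances and assume the following.

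1. The groups are disjoint and all requirements are positive.
2. A vertex $\rho$ of an optimal tree, the *root*, is known.
3. $OPT>0$, and a number $\beta$ with $OPT\le\beta\le2\,OPT$ is known.

None of these restricts the problem. For the first, replace each membership of a vertex in a group by a new neighbor at cost zero, and drop the groups with requirement zero. The case $OPT=0$ is decided by inspecting the components formed by the zero-cost edges. Otherwise there are polynomially many candidates for $\rho$ and $\beta$. We try them all and keep the cheapest feasible tree.

### 1.4 Special cases and earlier work

With one group the problem is a form of $k$-MST, which has a constant-factor approximation [11]. With $K=1$ it is the group Steiner problem. For that case, Garg, Konjevod and Ravi [12] obtained the ratio $O(\log N\log m)$ on trees, and Slavík [23] obtained $O(N)$ on general graphs. Halperin and Krauthgamer [18] excluded the ratio $\log^{2-\varepsilon}m$, even on trees, unless NP has quasipolynomial-time Las Vegas algorithms.

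For general requirements on trees, Konjevod, Ravi and Srinivasan [20] proved the ratio $O(\log N\log(mK))$. Gupta and Srinivasan [16] improved it to $O(\log N\log m)$. Carrying these bounds to general graphs by tree embeddings [9] costs a factor $O(\log|V(G)|)$.

Three recent papers avoid the embedding. For the group Steiner problem, Chen and Zhu [8] achieve $O(\log^{1+\varepsilon}|V(G)|\log m)$, and Hajiaghayi and Yun [17] achieve $O(\log|V(G)|\log m)$. Belgi and Nutov [4] achieve $O(\log\min\{|V(G)|,m\}\log m)$, also for the covering Steiner problem. These ratios do not improve when the groups are small, and Belgi and Nutov point out that theirs does not imply $O(\log N\log m)$.

### 1.5 Results

We show that the ratio $O(\log N\log(mK))$ of [20] is attainable on every undirected graph, in randomized time polynomial in the input length and in $N^{\log\log(mN)}$ (Theorem 3.4). This has two consequences (Theorem 5.2).

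- If $N\le m^{c/\log\log m}$ for a constant $c$, the time is polynomial and the ratio is $O(\log N\log m)$, the bound that [16] gives on trees. For example, with groups of polylogarithmic size and $|V(G)|\ge m$, the ratio drops from $O(\log^2m)$ to $O(\log m\log\log m)$.
- Using [4] for large groups, every instance admits the ratio $O(\min\{\log N\log\log N,\ \log m\}\log m)$ in polynomial time.

We do not obtain $O(\log N\log m)$ in polynomial time for every $N$. The range left open lies between $m^{O(1/\log\log m)}$ and $m^{\Omega(1)}$.

The algorithm solves a linear program over a tree of possible descriptions of a solution. The usual analysis of such a program loses a factor equal to the depth of this tree. Our rounding instead makes a random choice only inside a ball that holds little fractional mass. The variance of each choice is then paid for by an increase of $\sum_v Q(v)\ln Q(v)$, where $Q$ is the current fractional solution on one group, and the total increase is $O(\log N)$. The second half of the proof shows that a constant fraction of an optimal solution has short descriptions of the required form.

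Several ingredients come from earlier work.

- Recursive splitting of a walk is due to Chekuri and Pál [7]. Linear programs over trees of choices appear in [6, 12, 14].
- Naming a splitting point approximately, and bounding the length of the names by a telescoping sum of ball sizes, is done in [8, 17]. It is related to the multi-embeddings of [3]. Our count compares the ball sizes in the input with those in the optimum.
- Entropy as a potential for conditioning comes from [2, 22]. Connecting disjoint balls of large fractional mass is familiar from connected facility location [15].
- Using distance from an origin to separate the straight and the winding parts of a path follows [5, 10]. Our charging across scales is in the spirit of [1, 19].
- A random splitting of terminals like the one in Section 2.1 is used in [21].

The constants below are chosen for convenience.

## 2 A linear relaxation

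### 2.1 The residual problem

The algorithm works in phases. At the start of a phase, let $k_i'$ be the part of $k_i$ that is still unmet, and let $h=\sum_ik_i'>0$. For each $i$ with $k_i'>0$, take the terminals of $g_i$ that are not yet in the solution and lie within distance $\beta$ of $\rho$. Put each of them independently into one of $k_i'$ *classes*, chosen uniformly. A tree through $\rho$ that meets $j$ classes lowers $h$ by at least $j$.

Let $V$ consist of $\rho$ and these terminals, and put $n=2Nh\ge|V|$. For distinct $u,v\in V$ define
$$d(u,v)=1+n\,d_G(u,v)/\beta\in[1,3n].$$
This is a metric. A tree of cost $O(n)$ in $(V,d)$ yields a connected subgraph of $G$ of cost $O(OPT)$. Distances and balls refer to $(V,d)$ from now on.

The optimal tree misses any given class with probability at most $1/e$. Hence, with probability more than $1/4$, it meets at least $h/2$ classes. We then call the phase *good*, and let $S$ consist of one of its terminals from each class that it meets. Doubling and shortcutting the optimal tree gives a path of length at most $3n$ through $S\cup\{\rho\}$. Note that $|V|/|S|\le4N$.

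Let $R$ be the least power of two greater than $48n$. Put $L=\log_2R$ and $\lambda=600$, and let $\epsilon$ be the largest power of two that is at most $1/(8L^2)$.

### 2.2 Schemes

A *coordinate* is a function $D(v)=d(o,v)+a$, with *origin* $o\in V$ and *shift* $a\in\{0,R/3\}$. A *knot* $\eta$ consists of a point $u_\eta\in V$, a coordinate $D_\eta$, a real *position* $t_\eta$, and a dyadic interval $J_\eta\ni t_\eta$ of length at least 1. The *root knot* has point $\rho$, position 0, interval $[0,R)$, and the zero function as its coordinate.

A *chain* is a binary tree of knots with a common coordinate, whose intervals all lie in a dyadic interval called the *span* of the chain. Whenever $\xi$ is in the left (right) subtree of $\eta$, we require:

- **(C1)** every point of $J_\xi$ is smaller (larger) than $t_\eta$;
- **(C2)** $d(u_\eta,u_\xi)\le\lambda|t_\eta-t_\xi|$.

Thus a chain is a search tree on its positions. By passing through the lowest common ancestor, we see that (C2) holds for any two of its knots. So if some knots of a chain have their positions in an interval $I$, the path through them in order of position costs at most $\lambda|I|$.

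A *scheme* is built from the root knot. On each knot $\eta$ there may *hang* terminals, and chains whose spans have length $|J_\eta|/2$. We require:

- **(C3)** each hanging terminal, and the point of the top knot of each hanging chain, is within $\lambda|J_\eta|$ of $u_\eta$;
- **(C4)** each terminal $v$ that hangs on $\eta$, directly or through further chains, has $D_\eta(v)\in J_\eta$.

The *price* of a scheme is $\sum_\eta|J_\eta|\,(1+\text{number of objects hanging on }\eta)$.

### 2.3 The catalogue

The *catalogue* is a random rooted tree that lists ways of writing down a scheme. Its nodes are knots, leaves and *links*. A link is a knot whose interval has not yet been chosen, and it records the span of its chain. The root of the catalogue is the root knot.

Every node $\sigma$ has a *scale* $r_\sigma\ge1$, which is a power of two. A knot has scale $|J_\sigma|$ and a leaf has scale 1. Every link and every knot has two independent infinite sequences $a_1,a_2,\dots$ and $o_1,o_2,\dots$ of uniform samples from
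$$B_\sigma=B(u_\sigma,\lambda r_\sigma).$$
A link with point $u$, coordinate $D$ and scale $r$ has three *allowed positions*. They are the midpoints of the dyadic intervals of length $\epsilon r$ that meet $[D(u)-\epsilon r,\,D(u)+\epsilon r]$.

A link $\sigma$ has the following children.

- One knot for each dyadic $J\ni t_\sigma$ with $1\le|J|\le r_\sigma$.
- One link for each point $a_i$, each scale $r\le r_\sigma$ and each allowed position other than $t_\sigma$. It keeps the coordinate and span of $\sigma$. It is a *left* or a *right* link according to its position.

A knot $\sigma$ has the following children.

- One leaf for each terminal $a_i$.
- If $|J_\sigma|\ge2$, one *top link* of scale $|J_\sigma|/2$ for each point $a_i$, each choice of coordinate and each allowed position. The coordinate is either $D_\sigma$ or has origin $o_{i'}$ and either shift. The span is the dyadic interval of length $|J_\sigma|/2$ that contains the position.

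The root has *weight* 1. A child $\sigma'$ of $\sigma$ has the weight of $\sigma$ multiplied by
$$\frac{1}{50\,i^2\,i'^2}\cdot\frac{r_{\sigma'}}{r_\sigma},$$
where an unused index counts as 1. The children of a node together have at most half its weight. So for any $M$, at most $2M$ nodes have weight at least $1/M$.

We keep these nodes, together with all knots that are children of kept links. We then delete, with its subtree, each knot whose interval is not inside its span, and each knot or leaf that violates (C1)–(C4) with respect to its ancestors. At most $O(ML)$ nodes remain.

### 2.4 The linear program

There is a variable $x_\sigma\ge0$ for each remaining node, and $x_{\rm root}=1$. We maximize the sum of $x$ over the leaves subject to
$$x(\text{knot children of }\sigma)=x_\sigma,\quad x(\text{left links of }\sigma)\le x_\sigma,\quad x(\text{right links of }\sigma)\le x_\sigma \tag{2.1}$$
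for every link $\sigma$,
$$x(\text{leaves below }\sigma\text{ whose terminal is in }g)\le x_\sigma \tag{2.2}$$
for every link or knot $\sigma$ and every class $g$, and
$$\sum_{\text{knots }\eta}|J_\eta|\,\bigl(x_\eta+x(\text{children of }\eta)\bigr)\le c_1n. \tag{2.3}$$

Suppose that a scheme of price at most $c_1n$ can be written with the nodes of the catalogue, and that at most one terminal of each class hangs in it, once. Then letting $x_\sigma$ count the uses of $\sigma$ gives a feasible solution.

**Theorem 2.1.** *There are absolute constants $c_1\ge96$ and $c_2$ for which the following holds with $M=n^{c_2}N^{c_2\log\log n}$. In a good phase, with probability at least $3/4$ over the catalogue, the linear program has value at least $h/4$.*

The proof occupies Section 4. We first show how to round.

## 3 The main algorithm

Fix an optimal solution $x$, and discard the nodes with $x_\sigma=0$ along with their subtrees.

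Each knot $\eta$ defines a random chain $C_\eta$ with top knot $\eta$. If $\sigma$ is the link above $\eta$, choose at most one left link and, independently, at most one right link of $\sigma$. A link $\sigma'$ is chosen with probability $x_{\sigma'}/x_\sigma$. For each chosen link $\sigma'$, choose its knot $\xi$ with probability $x_\xi/x_{\sigma'}$, and continue in the same way. The chain of the root knot is that knot alone. A leaf child $\zeta$ of $\eta$, or a knot $\zeta$ of a top link of $\eta$, hangs on $\eta$ with *intensity* $x_\zeta/x_\eta$.

Let $q_\eta(v)$ be the sum of $x_\ell/x_\eta$ over the leaves $\ell$ below $\eta$ with terminal $v$. Let $\pi_\eta$ be the sum of the terms of (2.3) for $\eta$ and the knots below it, divided by $x_\eta$.

A *unit* is either a terminal or a pair $(\eta,I)$, where $I\ni t_\eta$ is dyadic and $|I|\ge1$. The *mass* and the *price* of $(\eta,I)$ are
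$$q_{\eta,I}=\mathbf E\sum_{\xi\in C_\eta:\ J_\xi\subseteq I}q_\xi,\qquad \pi_{\eta,I}=\mathbf E\sum_{\xi\in C_\eta:\ J_\xi\subseteq I}\pi_\xi .$$
Its *point* is $u_\eta$ and its *radius* is $8\lambda|I|$. A terminal $v$ has mass $\mathbf 1_v$, price 0, point $v$ and radius 0.

Apply (2.2) to $\eta$ and to its link. For every class $g$ this gives
$$q_\eta(g)\le1,\qquad \mathbf E\sum_{\xi\in C_\eta,\ \xi\ne\eta}q_\xi(g)\le1. \tag{3.1}$$
By (C2), (C3) and induction on $|I|$, the mass of $(\eta,I)$ is supported within $\lambda|I|+\lambda|I|+4\lambda|I|/2=4\lambda|I|$ of $u_\eta$. This is half its radius. By (C4), it is also supported on $D_\eta^{-1}(I)$.

**Splitting a unit.** Let $I'$ be the half of $I$ that contains $t_\eta$, and let $I''$ be the other half. To *split* $(\eta,I)$ is to replace it by the following weighted units. The first two rules are omitted if $|I|=1$.

1. The unit $(\eta,I')$, with weight 1.
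2. Each unit $(\xi,I'')$, weighted by the probability that $\xi$ is the highest knot of $C_\eta$ with position in $I''$.
3. If $J_\eta=I$, each hanging terminal, and the unit $(\zeta,\text{span of }\zeta)$ for each hanging knot $\zeta$, weighted by their intensities.

The interval of a knot below $\eta$ does not contain $t_\eta$, so if it lies in $I$ then it lies in one half. In a search tree, all knots with positions in $I''$ descend from the highest one. Splitting therefore preserves mass. It also preserves price, except that rule 3 *releases* the amount $|I|(1+\text{total intensity})$.

**One stage.** The rounding maintains a tree $T\ni\rho$, a vector $z\ge0$ supported on $T$, and a list of *active* units. Each active unit has the form $(\eta,J_\eta)$ with $u_\eta\in T$. At first $T=\{\rho\}$, $z=0$, and only the root knot is active.

Let $Q$ be $z$ plus the mass of the active units at the start of a stage. A unit with point $u$ and radius $b$ is *light* if $Q(g\cap B(u,b))\le1$ for every class $g$, and *heavy* otherwise. A stage has three steps.

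1. Split every active unit. Continue to split the resulting heavy units, other than terminals, multiplying weights. The weighted units that remain form the *frontier*.
2. Go through the heavy units produced in step 1 in order of increasing radius. Make the point $u$ of a unit of radius $b$ a *hub* if $d(u,T)>4b$ and $d(u,u')>4(b+b')$ for each earlier hub $u'$ of radius $b'$. Connect the hubs to $T$ by a minimum spanning tree, treating $T$ as one vertex.
3. Add the weighted mass of the heavy frontier terminals to $z$. Replace each light frontier unit of weight $w$ by $\lceil w\rceil$ copies, and select each copy independently with probability $w/\lceil w\rceil$. Join the point of each selected copy to the nearest vertex of $T$.
   - For a selected terminal $v$, add $\mathbf 1_v$ to $z$.
   - For a selected $(\eta,I)$, draw $C_\eta$. *Keep* the knots whose intervals are maximal among the intervals of $C_\eta$ contained in $I$. Add to $T$ the path through $\eta$ and the kept knots in order of position. The units $(\xi,J_\xi)$ of the kept knots are active in the next stage.

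After step 2, every heavy unit of radius $b$ is within $8b$ of $T$. In particular, the heavy terminals belong to $T$.

By (C1), if $J_{\xi'}\subseteq J_\xi$ for two knots of a chain, then $\xi'$ descends from $\xi$. So whether $\xi$ is kept depends only on $\xi$ and its ancestors. It follows that step 3 preserves mass and price in expectation.

The longest active interval at least halves in each stage. After at most $L+1$ stages no unit is active, and we output $T$.

For a class $g$, put $\Phi(Q)=\sum_{v\in g}Q(v)\ln Q(v)$. The analysis rests on two statements.

**Theorem 3.1.** *If a stage releases the total weighted price $\Pi$, then its expected cost is $O(\Pi)$.*

**Theorem 3.2.** *If a stage turns $Q$ into $Q'$, then $\mathbf EQ'=Q$ and, for every class $g$,*
$$\operatorname{Var}Q'(g)\le6\bigl(\mathbf E\,\Phi(Q')-\Phi(Q)\bigr).$$

### 3.1 Proof of Theorem 3.1

A *source* is an active unit, with weight 1, or a unit produced by rule 3, with its accumulated weight. Its *size* is $|J_\eta|$, where $\eta$ is its own knot in the first case and the knot on which it hangs in the second. The weighted sum of the sizes of the sources is at most $\Pi$.

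Consider step 3. Rules 1 and 2 do not increase the weighted sum of interval lengths. A frontier unit $(\eta,I)$ came from a unit with an interval of length $2|I|$, which was active or heavy. So after step 2 it is within $O(|I|)$ of $T$, and its path costs at most $\lambda|I|$. Likewise, the distance from a frontier terminal to $T$ is at most a constant times its size. Step 3 therefore has expected cost $O(\Pi)$.

For step 2, define edge capacities $y$ by adding the following contributions, each multiplied by the weight of its source.

- A source $(\zeta,I)$ contributes the expected incidence vector of the path through the knots of $C_\zeta$ with positions in $I$.
- A source produced by rule 3 also contributes the edge from its point to the point of the knot on which it hangs.

By (C2) and (C3), the cost of $y$ is $O(\Pi)$. In the next lemma, $T$ is the tree at the start of the stage.

**Lemma 3.3.** *Suppose a heavy unit has point $u$ and radius $b$. If $X\supseteq B(u,3b)$ is disjoint from $T$, then $y(\partial X)\ge1/2$.*

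*Proof.* Some class $g$ has $Q(g\cap B(u,b))>1$. Since $z$ vanishes on $X$, all of this mass belongs to the frontier.

Suppose a light unit of radius $b'>0$ has mass in $B(u,b)$. Then $b'/2<2b$, since otherwise its own ball would contain $B(u,b)$. So its point lies in $X$. Thus the frontier units with points in $X$ carry more than one unit of mass of $g$.

A *history* is a sequence that starts with an active knot. Each later element is a child of the preceding knot in its chain, or a knot or terminal hanging on it. The weight of a history is the product of the corresponding probabilities and intensities. The mass $Q-z$ is a sum over histories that end in terminals. Splitting assigns each of these to one frontier unit, whose knot or terminal occurs in the history.

Take a history assigned to a frontier unit with point in $X$. Ignore the knots of its first chain whose positions are outside the active interval. Call the first remaining element with point in $X$ its *entry*. The entry comes no later than the frontier unit, so it belongs to a source. By (3.1), the histories through an entry carry at most twice its weight in $g$. Hence the entries have total weight more than $1/2$.

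Now fix a source and an outcome of its chain. Suppose its top knot, or its terminal, is an entry. Then the source is not active, it has no other entry, and the edge to the knot on which it hangs crosses $X$. Suppose instead that it has other entries. Then its top knot is outside $X$. Any two entries are separated along the path by their lowest common ancestor, which is also outside $X$. So the path crosses $X$ at least once per entry. Summing over the sources proves the lemma. ∎

Apply the lemma to the balls around a hub with radii between $3b$ and $4b$, and integrate over the radius. The balls $B(u,4b)$ of different hubs are disjoint, so an edge contributes for at most two hubs, each time at most its length. This gives $\sum_{\rm hubs}b\le4\,\mathrm{cost}(y)$.

By the lemma, $2y$ supports a unit flow from $T$ to each ball $B(u,3b)$. Extending this flow to $u$ costs at most $3b$. We obtain a solution of cost at most $14\,\mathrm{cost}(y)$ to the undirected cut relaxation of the Steiner tree problem on $T$ and the hubs. A minimum spanning tree on the terminals of a Steiner tree instance costs at most twice the optimum of that relaxation [13]. So step 2 costs $O(\Pi)$. ∎

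### 3.2 Proof of Theorem 3.2

We have already seen that $\mathbf EQ'=Q$. Restrict all vectors to $g$.

Let $a\ge0$ be a vector and $a'\ge0$ a random vector with mean $a$. Suppose they agree outside a set $X$, and that $a(X)\le\mu$ and $a'(X)\le\mu$ always. At a point $c$ between them, the second derivative of $\Phi$ in the direction $a'-a$ is
$$\sum_v\frac{(a'(v)-a(v))^2}{c(v)}\ge\frac{(a'(X)-a(X))^2}{\mu},$$
by Cauchy–Schwarz. Entries with $a(v)=0$ remain zero and can be ignored. Taylor's formula gives
$$\mathbf E\,\Phi(a')-\Phi(a)\ge\frac{\operatorname{Var}a'(g)}{2\mu}. \tag{3.2}$$

Consider one copy of a light unit, with ball $B$, and let $Z$ be the mass that it contributes to $Q'$. We expose $Z$ in steps and follow its conditional expectation. We claim that each step changes this vector only on a subset of $B$ on which its sum is at most 2, both before and after the step.

The first step is the selection, for which the claim follows from (3.1). For a selected $(\eta,I)$, we then reveal $C_\eta$ from the top, one child at a time.

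An unrevealed subtree lies between two consecutive revealed positions, possibly infinite. Let $W$ be the part of $I$ between them that is outside the intervals of the knots kept so far. By (C1), the interval of each knot in the subtree is inside $W$ or disjoint from it. The subtree's expected contribution to $Z$ is the expected sum of $q_\xi$ over its knots with $J_\xi\subseteq W$.

By (C4), this contribution is supported on $D_\eta^{-1}(W)$, where the kept knots and the other subtrees contribute nothing. Revealing the top of the subtree changes the vector only there. By (3.1), the sum there is at most 1 before the step and at most 2 after it. This proves the claim.

Now process the copies one at a time. Let $O$ be the conditional expectation of $Q'-Z$ when the turn of our copy comes. It is independent of $Z$, and $\mathbf E\,O(B)\le Q(B)\le1$ because the unit is light. Given $O$, apply (3.2) to each step with $\mu=2+O(B)$. The variances of the steps add up, so
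$$\mathbf E\,\Phi(O+Z)-\mathbf E\,\Phi(O+\mathbf EZ)\ \ge\ \operatorname{Var}Z(g)\cdot\mathbf E\frac1{2(2+O(B))}\ \ge\ \frac{\operatorname{Var}Z(g)}6 .$$
The last inequality is Jensen's. Summed over the copies, the left sides telescope to $\mathbf E\,\Phi(Q')-\Phi(Q)$. The variances on the right add up to $\operatorname{Var}Q'(g)$. ∎

### 3.3 Analysis

The initial price is at most $c_1n$, and price that is not released is preserved in expectation. By Theorem 3.1, the tree $T$ has expected cost $O(n)$.

Fix a class $g$ with initial mass $q>0$. By (2.2), $q\le1$. Let $Y$ be the final value of $z(g)$, so that $\mathbf EY=q$, and $T$ meets $g$ whenever $Y>0$. Initially $\Phi\ge q\ln(q/N)$, by convexity and $|g|\le N$. At the end $\Phi\le Y\ln Y$. Summing Theorem 3.2 over the stages gives
$$\mathbf EY^2\le q^2+6\,\mathbf E[Y\ln Y]+6q\ln(N/q).$$
Since $6\ln Y\le Y/2+9$, we get $\mathbf EY^2\le q\,(20+12\ln(N/q))$. By the second moment inequality,
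$$\Pr[T\text{ meets }g]\ge\frac{q}{20+12\ln(N/q)} .$$

If the linear program has value at least $h/4$, the classes with $q\ge1/8$ have total mass at least $h/8$. With Theorem 2.1, it follows that a phase lowers $h$ by $\gamma h$ in expectation, for some $\gamma=\Omega(1/\log N)$. The expected cost of a phase in $G$ is $O(OPT)$, whether or not it is good.

The expected time of a phase is polynomial in the input length and $M$. Indeed, there are $O(ML^2)$ distinct units, and equal units are merged in step 1 by adding their weights. The frontier of a stage has total weight $O(\Pi)$, which bounds the number of copies up to one extra per distinct unit. Finally, $n\le2mN^2$.

Run $\lceil\gamma^{-1}\ln(8mK)\rceil$ phases. The expected value of $h$ is then at most $1/8$. Apply Markov's inequality to $h$, to the cost and to the time, stopping any run that takes more than eight times the bound on its expected time. We obtain our main result.

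**Theorem 3.4.** *There is a randomized algorithm for the covering Steiner problem on arbitrary undirected graphs that, with probability at least $1/2$, returns a feasible tree of cost $O(\log N\log(mK))\cdot OPT$. Its running time is polynomial in the input length and in $N^{\log\log(mN)}$.*

## 4 The value of the relaxation

We now prove Theorem 2.1. We construct a scheme of price $O(n)$ for $S$ in the untruncated catalogue, and show that half of its leaves have weight at least $1/M$. The construction is used only in the analysis.

Embed $V$ isometrically in a normed space, so that points can be joined by segments. Write $n_r(v)=|B(v,r)|$ and $\nu_r(v)=|S\cap B(v,r)|$, where balls are still subsets of $V$. For a partition $\mathcal P$, the part containing $v$ is $\mathcal P(v)$.

### 4.1 Ordering the terminals

A short path through $S$ may visit the same ball many times. We first find one on which nearby terminals tend to be consecutive.

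**Lemma 4.1.** *There is an ordering of $S$ whose path has length $O(n)$, and for each $r>0$ a partition $\mathcal P_r$ of $S$ into* bundles, *with the following properties. Each bundle of $\mathcal P_r$ is consecutive in the ordering and has diameter at most $r$. The partition $\mathcal P_r$ refines $\mathcal P_{r'}$ for $r<r'$. For an absolute constant $c>0$,*
$$\sum_{v\in S}\frac{\nu_{cr}(v)}{|\mathcal P_r(v)|}\le11|S|. \tag{4.1}$$

*Proof.* A *frame at scale $r$* is a rooted tree whose nodes are placed in the normed space, with adjacent nodes at distance at most $r$. Each edge carries a list of terminals, possibly empty. The lists partition $S$, and each terminal is within $20r$ of both ends of its edge. The *cost* of an edge is the length of the walk from one end through its list to the other end.

For $r=1$, subdivide the path of Section 2.1 into edges of length at most 1. Attach at each terminal of $S$ an edge of length zero that carries it. This frame has at most $5n$ edges and cost at most $5n$. We pass from scale $r$ to scale $r'=64r$ in four steps.

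*Centers.* Scan $S$ in order of non-increasing $\nu_r$. Make a terminal a center if it is farther than $2r$ from all earlier centers. Then each $v$ has a center $p$ within $2r$ with $\nu_r(p)\ge\nu_r(v)$, and $\sum_p\nu_r(p)\le|S|$. Give each nonempty list the center of its member with the largest $\nu_r$. If two lists have the same center, the ends of their edges are within $44r$ of each other.

*Trimming.* Delete each non-root node that has no descendant 512 levels below it. Mark the root and all remaining nodes of degree other than 2. An edge is *plain* if no marked node is within 512 edges of it.

*Relinking.* Suppose two plain edges carry lists with the same center, and the tree path between them, from $w$ to $w'$, has more than 512 edges. Delete the first 512 edges of this path, whose inner nodes all have degree 2. Join $w$ to $w'$ by a new straight path of 64 edges with empty lists. Mark $w$, $w'$ and the new leaf. The result is a tree with fewer edges, and no marked node is deleted. Repeat this as long as possible.

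*Coarsening.* The marked nodes cut the tree into paths. Cut each path into *runs* of 64 edges, of which the last may be shorter. Each run becomes an edge of the new frame. A run whose edges are all plain receives the concatenation of their lists. All other nonempty lists, including those of deleted edges, are *loose*. For each center, pick one of its loose lists and a new edge nearest to the old edge of that list. Append all loose lists of this center to that new edge.

Every deleted edge is within $1024r=16r'$ of a marked node or a run. So every terminal is within $20r'$ of both ends of its new edge, and the result is a frame. If trimming leaves only the root, we instead concatenate all lists into one, which has diameter at most $40r'$, and stop.

Suppose that $\Delta$ edges were deleted, that trimming left $\ell$ non-root leaves, and that there were $j$ relinkings. Then $\Delta\ge512(\ell+j)$, and the marked nodes cut the tree into at most $2\ell+3j\le3\Delta/512$ paths. If the old and new frames have $e$ and $e'$ edges, then
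$$64e'\le e-\Delta+64j+64\cdot\frac{3\Delta}{512}\le e-\frac\Delta2 .$$
So the process ends, and the sum of $\Delta r$ over all scales is $O(n)$.

Each path has $O(1)$ runs with an edge that is not plain. Hence there are $O(\Delta)$ such runs and $O(\Delta)$ loose lists. Each of them raises the cost by $O(r')$, and concatenating along a run does not raise it. The final list therefore has length $O(n)$. It is our ordering. Lists are only reversed and concatenated, so each is consecutive in it.

When relinking ends, the plain edges with a given center lie among 514 consecutive edges of one path, hence in at most 10 runs. So the lists of a center go into at most 11 new lists. Consequently
$$\sum_{v\in S}\frac{\nu_r(v)}{|\text{new list of }v|}\le11\sum_p\nu_r(p)\le11|S| .$$

Let $\mathcal P_r$ consist of the nonempty lists at the last scale that is at most $r/40$, or of singletons if there is no such scale. Then (4.1) holds with $c=1/(40\cdot64^2)$. It is trivial for singletons, where $cr<1$, and for the final single list. ∎

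### 4.2 Cutting the curve

Join the terminals of $S$ by segments in this order. Append one more segment so that the resulting curve has diameter exactly $R/16$. Its length is $O(n)$. An *arc* is a half-open interval of time on the curve. It contains the terminals whose turn in the ordering falls in that interval.

A time is *$r$-free* if cutting there divides no bundle of $\mathcal P_r$. A time that is not $r$-free can be *snapped* back to the first terminal of the bundle that it divides. The arc passed over lies in the convex hull of the bundle, so it has diameter at most $r$. Put $\delta=1/200$.

We define a nested family of arcs called *pieces*, starting with the whole curve. The ends of a piece of diameter $s$ will be $\delta s$-free. A piece is *final* if $s<3$ or it has no terminal. Any other piece is subdivided as follows.

First cut it into *strands*. While the remaining arc has diameter more than $s/3$, advance until the part traversed has diameter $s/6$, snap to a $\delta s$-free time, and cut. All strands have diameter between $s/7$ and $s/3$, so there are at least three.

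A strand with a terminal receives an origin $o\in V$ within $\delta s$ of one of its terminals. The choice is made in Section 4.3. The *width* of an arc in the strand is the absolute difference between the values of $d(o,\cdot)$ at its ends.

Cut the strand at that terminal and at a point farthest from $o$, snapping both times to be $\delta s$-free. The arc between the two cuts has width at least $s/14-3\delta s\ge s/20$. Now bisect this arc repeatedly. An arc of width $w$ and diameter $s'$ is bisected if $3\le s'\le32w$. We cut where $d(o,\cdot)$ is halfway between its end values, and snap to a $\delta s'$-free time. Since $\delta s'<w/6$, the value at the cut lies in the middle third.

The arcs left by the bisection are the *middle pieces* of the strand. The at most two arcs before and after them are pieces too. The values of $d(o,\cdot)$ at the ends of the middle pieces are monotone. A middle piece of width $w$ has diameter at most $96w$, and if it is not final then its diameter exceeds $32w$.

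Write $s_P=\max\{1,\operatorname{diam}P\}$ for a piece $P$.

**Lemma 4.2.** *The following hold for every choice of origins.*

*(a) If $v\in P$ and $v'\in P'$, where $P$ and $P'$ are pieces of one strand with origin $o$, then*
$$d(v,v')\le97\bigl(|d(o,v)-d(o,v')|+s_P+s_{P'}\bigr).$$

*(b) The sum $\Gamma$ of $s_P\cdot(\text{number of strands of }P)$ over all non-final pieces is $O(n)$.*

*Proof.* (a) The pieces between $P$ and $P'$ are middle pieces. Their total width is at most $|d(o,v)-d(o,v')|+s_P+s_{P'}$, and each has diameter at most 96 times its width.

(b) A strand of $P$ without terminals has length at least $s_P/20$. In any other strand of $P$, the widths of the middle pieces add up to at least $s_P/20$. A final middle piece has width at most its length. A non-final one has width at most $1/96$ of its own term in $\Gamma$. The final pieces and the strands without terminals are disjoint arcs. Hence $\Gamma/20\le\Gamma/96+O(n)$. ∎

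We give each piece $P$ of a strand a shift $a$ and a dyadic interval $J_P$. The length $|J_P|$ is the power of two in $(9s_P,18s_P]$. With $D=d(o,\cdot)+a$, the interval $J_P$ is to contain every number within $s_P$ of $D(P)$.

One of the two shifts allows this, by the standard one-third trick. The numbers to be covered form an interval shorter than $|J_P|/3$, while the two shifted grids of mesh $|J_P|$ are at distance $|J_P|/3$ from each other.

The whole curve gets the interval $[0,R)$. If $P'$ is a piece of a strand of $P$, then $s_{P'}\le s_P/3$, so $|J_{P'}|\le|J_P|/2$. Lemma 4.2(a) implies the following.

$(*)$ *If some pieces of one strand and shift have their intervals inside an interval $W$, their terminals form a set of diameter at most $120|W|$.*

### 4.3 Building the scheme

A *task* is a nonempty family of pieces with terminals, all of one strand and shift, together with a dyadic span that contains their intervals. Every knot $\eta$ will *own* some pieces $P$ with $J_P\subseteq J_\eta$. The root knot owns the whole curve. The owned pieces are treated as follows.

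- If $J_P=J_\eta$ and $P$ is final, its terminals hang on $\eta$. The leaf of a terminal is given by the first sample $a_i$ of $\eta$ equal to it.
- If $J_P=J_\eta$ and $P$ is not final, each of its strands with a terminal takes as origin the first sample $o_{i'}$ of $\eta$ within $\delta s_P$ of a terminal of the strand. For each shift, the pieces of this strand that have terminals form at most two tasks with spans of length $|J_\eta|/2$.
- The owned pieces with $J_P\ne J_\eta$ form at most two tasks, whose spans are the halves of $J_\eta$.

Each task, with coordinate $D$ and span $I_0$, produces a chain hanging on $\eta$. We build the chain recursively on *gaps*, starting with $I_0$. A gap is an interval $W$ such that each $J_P$ of the task is inside $W$ or disjoint from it. Let $S_W$ be the set of terminals $v$ of the task with $D(v)\in W$. If $S_W$ is empty, we stop. Otherwise the *scale* of the gap is the power of two $r$ with $r/2<|W|\le r$.

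*The candidate set.* Call the dyadic intervals of length $r/2$ *chunks*. The gap meets at most three chunks, each in an initial or a final part. Choose a chunk $H$ holding at least a third of $S_W$. Let $Y$ be the set of all terminals $v$ of the task with $D(v)\in H$, ordered by $D$ with fixed tie-breaking.

Number $Y$ from the left if $W$ contains the left end of $H$, and from the right otherwise. This choice is the *direction*. The *candidate set* $A$ consists of the terminals numbered $2^j,\dots,2^{j+1}-1$, where $j$ is as large as possible subject to all of these existing and lying in $S_W$. Then
$$|S_W|\le12|A|. \tag{4.2}$$

*The link and its knot.* Let $U(A)$ be the set of points of $V$ within $\epsilon r$ of $A$. Let $u$ be the first sample $a_i$ of the parent node that lies in $U(A)$, and let $v\in A$ be within $\epsilon r$ of $u$. Let $Z$ be the dyadic interval of length $\epsilon r$ that contains $D(v)$.

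The new link has point $u$ and scale $r$, and its position is the midpoint of $Z$, which is allowed. The interval $J$ of its knot is the largest among $Z$ and the intervals $J_P\ni D(v)$ of the task. The knot owns the pieces of the task with $J_P\subseteq J$.

The ends of $W$ are multiples of $\epsilon r$, because the scales of gaps do not increase. Thus $J\subseteq W$. The two sides of $J$ in $W$ are gaps, and they produce the left and right subtrees.

**Lemma 4.3.** *This construction gives a scheme of price $O(n)$, written in the untruncated catalogue, in which each terminal of $S$ hangs exactly once. For each scale and direction, the candidate sets are pairwise disjoint.*

*Proof.* By $(*)$, every terminal placed below a node $\sigma$ is within $121r_\sigma$ of $u_\sigma$. For the root knot this holds because all distances are at most $R$. Hence every set from which we take a first sample lies in $B_\sigma$. The samples exist almost surely, and (C3) holds. Conditions (C1) and (C4) are immediate. Each piece is passed to knots with shorter and shorter intervals until $J_P=J_\eta$, so each terminal hangs exactly once.

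For (C2), take two knots of a chain, with data $u,v,Z,t$ and $u',v',Z',t'$. The pieces $P\ni v$ and $P'\ni v'$ have disjoint intervals, so $|D(v)-D(v')|\ge\max\{s_P,s_{P'}\}$. Lemma 4.2(a) gives $d(v,v')\le291|D(v)-D(v')|$. Since $Z$ and $Z'$ are disjoint, both $|Z|+|Z'|$ and $|D(v)-D(v')|$ are at most $2|t-t'|$. Hence $d(u,u')\le584|t-t'|$.

The scales of the gaps that contain a given terminal decrease strictly from one chain to the next. So two intersecting candidate sets of equal scale and direction come from one chain and one chunk, and are equal. This cannot happen for two different gaps, because the knot of the larger gap removes a member of the set.

It follows that a chain has at most $4L|I_0|/r$ links of scale $r$. Its intervals $Z$ therefore have total length at most $4\epsilon L^2|I_0|\le|I_0|/2$.

Let $\Sigma=\sum_\eta|J_\eta|$, and let $\Sigma'$ be the total length of the spans. Each knot has $J_\eta=Z$, or has $J_\eta=J_P$ for a piece $P$ that is treated at that knot. So
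$$\Sigma\le18(\Gamma+3|S|)+\Sigma'/2,\qquad \Sigma'\le\Sigma+36\,\Gamma .$$
Both sums are $O(n)$ by Lemma 4.2(b). A terminal hangs on a knot with $|J_\eta|\le54$, so the price is at most $\Sigma+2\Sigma'+54|S|=O(n)$. ∎

We take $c_1\ge96$ to be at least the constant in this bound.

### 4.4 Analysis of the weights

For a link $\sigma$ of the scheme, with gap $W$ and candidate set $A$, put
$$e_\sigma=\ln\bigl(|B_\sigma|/|U(A)|\bigr)\ge0 .$$
The terminals below $\sigma$ are exactly those of $S_W$.

**Lemma 4.4.** *For every outcome of the samples,*
$$\sum_{\text{links }\sigma}|S_W|\,e_\sigma=O\bigl(|S|(\log n+\log N\log\log n)\bigr).$$

*Proof.* Fix a power of two $r$. For a nonempty $A\subseteq S$ of diameter at most $120r$, define
$$F_r(A)=\sum_{v\in A}\ln\frac{n_{1024r}(v)\,\nu_{2\epsilon r}(v)}{n_{\epsilon r}(v)\,|A|}.$$
If a point lies in $j$ of the balls $B(v,\epsilon r)$ with $v\in A$, then each of their centers has $\nu_{2\epsilon r}(v)\ge j$. Hence $|U(A)|\ge\sum_{v\in A}n_{\epsilon r}(v)/\nu_{2\epsilon r}(v)$. The inequality of arithmetic and geometric means gives
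$$F_r(A)\ge\sum_{v\in A}\ln\frac{n_{1024r}(v)}{|U(A)|}\ge0 .$$
If $A$ is the candidate set of a link $\sigma$ of scale $r$, then $B_\sigma\subseteq B(v,1024r)$ for each $v\in A$, so $F_r(A)\ge|A|e_\sigma$. By (4.2), it suffices to bound the sum of $F_r$ over the candidate sets.

Let $\mathcal P=\mathcal P_{\delta r/9}$. We claim that each bundle of $\mathcal P$ meets at most four of the sets $Y$ used at scale $r$.

Such a set $Y$ comes from a strand of a piece $P^*$ with $|J_{P^*}|\ge2r$, and so $s_{P^*}\ge r/9$. The ends of this strand are $(\delta r/9)$-free, so the strand contains every bundle that it meets. Moreover, the members of $Y$ lie in pieces $P$ of the strand with $|J_P|\le r$. This is because $J_P$ either lies in the chunk, or contains the chunk and hence lies in the gap.

Suppose one bundle met such sets from two different strands. The strands would be nested. The bundle would then lie in a piece $P$ of the outer strand with $|J_P|\ge2r$, a contradiction. So the bundle determines the strand.

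There are two shifts, and for each shift the bundle meets at most two chunks. Finally, the strand, shift and chunk determine the task. If two such tasks have spans of length at least $r$ containing the chunk, one descends from the other through a knot whose interval contains the chunk and has length at least $2r$. No gap of scale $r$ in the upper task then meets the chunk. This proves the claim.

Fix a direction. Complete its candidate sets of scale $r$ to a partition $\mathcal Q$ of $S$, by adding the uncovered part of each bundle of $\mathcal P$. Let $c'$ be a fixed power of two that is at most $c\delta/9$. We have
$$\sum_{v\in S}\ln\frac{\nu_{c'r}(v)}{|\mathcal Q(v)|}\le O(|S|). \tag{4.3}$$
To see this, use $\ln a\le a$ in the first three of the following estimates.

- The terms $\ln(\nu_{c'r}(v)/|\mathcal P(v)|)$ sum to at most $11|S|$, by (4.1).
- Over the added parts, the terms $\ln(|\mathcal P(v)|/|\mathcal Q(v)|)$ sum to at most $|S|$.
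- Over the candidate sets, the terms $\ln(|\mathcal P(v)|/|Y|)$ sum to at most $4|S|$, by the claim.
- The candidate sets $A$ inside one set $Y$ have sizes that are distinct powers of two. So the terms $\ln(|Y|/|A|)$ sum to $O(|Y|)$ over their members. By the claim, $\sum_Y|Y|\le4|S|$.

Since $F_r\ge0$ on the added parts, (4.3) bounds the sum of $F_r$ over the candidate sets of this scale and direction by
$$O(|S|)+\sum_{v\in S}\left(\ln\frac{n_{1024r}(v)}{n_{\epsilon r}(v)}-\ln\frac{\nu_{c'r}(v)}{\nu_{2\epsilon r}(v)}\right).$$
This bound is valid for every power of two $r$, including those without links.

Sum it over a range of $O(\log n)$ powers of two, wide enough that all four radii run from below 1 to above $3n$. For each $v$ the logarithms telescope to
$$\log_2\frac{1024}{\epsilon}\,\ln|V|-\log_2\frac{c'}{2\epsilon}\,\ln|S|\ =\ \log_2\frac1\epsilon\,\ln\frac{|V|}{|S|}+O(\log n).$$
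The lemma follows from $|V|/|S|\le4N$ and $\log_2(1/\epsilon)=O(\log\log n)$. ∎

*Proof of Theorem 2.1.* Let $w_v$ be the weight of the leaf of $v\in S$, and let $\ell_v$ be its depth. The ratios of scales telescope, so
$$\ln(1/w_v)=\ln R+\ell_v\ln50+2\sum\ln i+2\sum\ln i',$$
where the sums run along the path to the leaf.

This path has at most $L+1$ knots. By (4.2) and Lemma 4.3, $\sum_\sigma|S_W|\le24L|S|$. So the average of $\ell_v$ over $S$ is $O(\log n)$.

When a sample is chosen at a node $\sigma$ of the path, the set $U$ of acceptable points is determined by the samples at the proper ancestors of $\sigma$. For a top link it may also depend on the origin, which comes from the other sequence of $\sigma$. Conditionally, the index is therefore geometric with mean $|B_\sigma|/|U|$. The expectation of its logarithm is at most $\ln(|B_\sigma|/|U|)$.

For a link $\sigma'$ with parent $\sigma$, this quantity equals $\ln(|B_\sigma|/|B_{\sigma'}|)+e_{\sigma'}$. For the leaf it is $\ln|B_\sigma|$. A knot uses no sample, and its ball lies in that of its link. Telescoping along the path gives
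$$\mathbf E\sum\ln i\le\ln n+\mathbf E\sum e_\sigma,$$
where the last sum runs over the links of the path.

For the origin of a strand of a piece $P\ni v$, the acceptable set contains $B(v,\delta s_P)$, while $B_\sigma\subseteq B(v,18\cdot1024\,s_P)$. The sizes $s_P$ fall by a factor of at least 3 along the path. So each range of radii is counted $O(1)$ times, and $\mathbf E\sum\ln i'=O(\log n)$.

With Lemma 4.4, the expected average of $\ln(1/w_v)$ over $S$ is $O(\log n+\log N\log\log n)$. Choose $c_2$ so that $\ln M$ is at least eight times this bound. By Markov's inequality, the expected number of terminals with $w_v<1/M$ is at most $|S|/8$. So with probability at least $3/4$, at least $|S|/2\ge h/4$ of them have $w_v\ge1/M$.

Weights decrease along paths, and a kept link retains its knots. Hence the part of the scheme that survives the truncation is again a scheme, of no larger price, and it contains these terminals. It gives a feasible solution of value at least $h/4$. ∎

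## 5 Extensions

### 5.1 Large groups and polynomial time

For large groups we use the following result, which is not needed in Theorem 3.4.

**Theorem 5.1** (Belgi and Nutov [4, Corollary 2]). *The covering Steiner problem on undirected graphs has a polynomial-time $O(\log^2m)$ approximation.*

**Theorem 5.2.** *The covering Steiner problem on undirected graphs has randomized algorithms that achieve the following with probability at least $1/2$.*

*(a) For every constant $c$, ratio $O(\log N\log m)$ in polynomial time on the instances with $N\le m^{c/\log\log m}$.*

*(b) On all instances, ratio $O(\log N\log m)$ in time polynomial in the input length and in $N^{\log\log m}$.*

*(c) On all instances, ratio $O(\min\{\log N\log\log N,\ \log m\}\log m)$ in polynomial time.*

*Proof.* If $N\le m^{O(1)}$, then $K\le N$ gives $\log(mK)=O(\log m)$, and $\log\log(mN)=O(\log\log m)$. So Theorem 3.4 proves (a), and proves (b) for $N\le m$. For $N>m$, part (b) follows from Theorem 5.1.

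For (c), use (a) if $N\le m^{1/\log\log m}$. Otherwise $\log m<\log N\log\log m$, which implies $\log\log m=O(\log\log N)$. Theorem 5.1 then gives the stated ratio. ∎
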